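# The Size of the Terminal Network in the Approximation of Invariant Functions through Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of the approximation of an invariant function can be left to an equivariant flow, and how much must be done by the terminal network that follows it. We treat every permutation group on $n$ coordinates and every reversible, equivariant Lipschitz control family that generates the coordinatewise increasing maps. In each case we determine, up to constant factors, the size of the smallest ReLU terminal network that gives accuracy $\varepsilon$ on invariant Lipschitz functions. This size is bounded, of order $\log(1/\varepsilon)$, or of order $\varepsilon^{-\min(n-r,\,n/2)}$. The case and the integer $r$ can be read off from the vector fields. In particular, we settle a question of Li, Lin and Shen on max pooling: such flows are universal with a suitable oscillating terminal function, but with no fixed ReLU, sigmoid or tanh architecture.

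## 1 Introduction

Many learning problems, from image classification to the prediction of material properties, have targets that do not change under certain permutations of the input. Deep networks usually enforce this symmetry by taking the form
$$\hat F=g\circ\varphi,$$
where $\varphi$ is a long composition of equivariant layers and $g$ is an invariant terminal function. The intention is that depth supplies the complexity, so that $g$ can stay simple.

Li, Lin and Shen [1], building on [2], justified this design when $\varphi$ is the flow of a controlled dynamical system on $\mathbb R^n$. Their hypotheses are of two kinds. The first ensures that the flow can apply any increasing function to all coordinates at once, and it holds for the standard residual layers. The second concerns the interaction between coordinates, and consists of a symmetric well function, a perturbation property and transversal transitivity. Under both, and for a transitive group, any terminal function with a large enough range gives universal approximation.

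The second kind of hypothesis fails for several familiar layers. Examples are max pooling, dilated convolutions, and layers with more symmetry than the target. For max pooling, [1, Section 3.3.2] shows that one particular terminal function fails and leaves the other choices open. In general, one would like to know how large the terminal network must be to make up for a deficient flow.

In this paper we answer this question for all control families that satisfy the first kind of hypothesis. Exactly three things can happen.

1. If enough coordinates receive information from the whole input, one fixed terminal network suffices.
2. If some do, but too few, the optimal size is of order $\log(1/\varepsilon)$.
3. Otherwise the optimal size is of order $\varepsilon^{-\min(n-r,\,n/2)}$, where $r<n$ measures the largest receptive field.

The lower bounds place no restriction on the time horizon, the number of layers in the flow, or the magnitude of any weight. A ReLU network of size $O(\varepsilon^{-n/2})$ needs no flow at all [10]. Hence, when $r\le n/2$, an arbitrarily deep flow saves only a constant factor. This is the case for max pooling when $n\ge4$.

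Work since [1] has mainly widened the class of systems known to be universal. Small convolution kernels are treated in [3]. A sufficient condition for tokens of dimension at least two, valid for non-transitive groups, is given in [4]. Generic equivariant systems are shown to control finite ensembles in [5]. Quantitative results concern the time horizon [6], the total number of parameters of particular architectures [7], or the dimension of a pooled embedding [8, 9]. We know of no earlier result that determines the cost of the terminal network when the flow is not universal.

Section 2 fixes the setting, and Section 3 states the results and applies them to specific architectures. All proofs are in Section 4.

## 2 Preliminaries

We use the following conventions.

1. We fix $n\ge2$ and $p\in[1,\infty)$, and write $[n]=\{1,\dots,n\}$ and $\sigma(t)=\max(t,0)$.
2. The norm $|x|$ is the maximum norm, and $x_A=(x_i)_{i\in A}$.
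3. The symmetric group $\mathscr S$ acts on $\mathbb R^n$ by permutation matrices. Invariance and equivariance refer to a fixed subgroup $\mathscr G\le\mathscr S$, which need not be transitive.
4. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $n$ and $p$. Statements involving $\varepsilon$ are for small $\varepsilon$.

### 2.1 Dynamical Hypothesis Spaces

A *control family* $\mathcal F$ is a set of globally Lipschitz equivariant vector fields on $\mathbb R^n$. Let $\phi^f_t$ be the flow of $f$. The *attainable set* $\mathcal A_{\mathcal F}$ consists of the finite compositions of maps $\phi^f_t$ with $f\in\mathcal F$ and $t\ge0$. For a *terminal family* $\mathcal G$ of continuous invariant functions, put
$$\mathcal H_{\rm ode}(\mathcal F,\mathcal G)=\{g\circ\varphi: g\in\mathcal G,\ \varphi\in\mathcal A_{\mathcal F}\}.$$
This space has the *universal approximation property* (UAP) if, for every compact $K$, its closure in $L^p(K)$ contains all continuous invariant functions.

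A *zoom* is a map $u^\otimes(x)=(u(x_1),\dots,u(x_n))$, where $u$ is an increasing piecewise linear bijection of $\mathbb R$ with finitely many pieces. Every increasing bijection between finite subsets of $\mathbb R$ extends to such a $u$. The following assumption is in force throughout.

**Assumption 1.** $\mathcal F=-\mathcal F$, and every zoom is a locally uniform limit of maps in $\mathcal A_{\mathcal F}$.

This follows from the scaling invariance and the one-dimensional well function assumed in [1]; see [1, Lemma 2]. If $\mathcal F$ contains all fields $v\sigma(ax+c\mathbf 1)$, then every zoom is attained exactly.

### 2.2 Regions, Receptive Fields and Excess Symmetry

Let $\Omega$ be the set of points with distinct coordinates. Its $n!$ components are the *cross sections*. Suppose that the orderings of two cross sections differ by exchanging two consecutive coordinates $i,j$. The *wall* between them is the part of their common boundary on which $x_i=x_j$ is the only coincidence. It is *permeable* if $f_i\ne f_j$ at some point of it, for some $f\in\mathcal F$. This is the direct connectivity of [1], restricted to adjacent cross sections.

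**Definition 1 (Region).** Join two cross sections when they share a permeable wall. A *region* is the union of the cross sections in one connected component of this graph.

By equivariance, $\mathscr G$ permutes the regions.

**Definition 2 (Receptive field).** For a region $R$, draw an edge $j\to i$ if, for some $f\in\mathcal F$, the derivative $\partial_jf_i$ is nonzero on a subset of $R$ of positive measure. The *receptive field* $A_R(i)$ consists of $i$ and all indices with a directed path to $i$. Set
$$S_R=\{i:A_R(i)=[n]\},\qquad s_R=|S_R|,\qquad r=\min_R\max_i|A_R(i)|.$$

Thus $r=n$ exactly when $s_R\ge1$ for every $R$. If $i\notin S_R$, then $A_R(i)$ is disjoint from $S_R$.

**Definition 3 (Excess symmetry).** Let $H_R$ be the set of $\pi\in\mathscr S$ such that $f(\pi x)=\pi f(x)$ for all $f\in\mathcal F$ and $x\in R$. It is a union of cosets $\mathscr G\pi$, and $k_R=|H_R|/|\mathscr G|$ denotes their number.

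### 2.3 Terminal Networks

A ReLU network may have any feedforward graph and has an affine output node. Its *size* is its number of weights and biases. Let $\mathcal N_P$ be the set of invariant functions computed by networks of size at most $P$. Let $\mathcal L$ be the set of invariant 1-Lipschitz functions $F:[0,1]^n\to[-1,1]$.

**Definition 4 (Terminal size).** The *trainable terminal size* $P_{\rm tr}(\varepsilon)$ is the least $P$ such that every $F\in\mathcal L$ satisfies
$$\|F-g\circ\varphi\|_{L^p([0,1]^n)}\le\varepsilon$$
for some $g\in\mathcal N_P$ and $\varphi\in\mathcal A_{\mathcal F}$. The *fixed terminal size* $P_{\rm fix}(\varepsilon)$ is the least $P$ for which a single $g\in\mathcal N_P$ serves all $F$.

Clearly $P_{\rm tr}\le P_{\rm fix}$. We use two known results.

- **Approximation** [10, Theorem 2]. Every 1-Lipschitz function on $[0,1]^n$ is uniformly within $\varepsilon$ of a ReLU network of size $O(\varepsilon^{-n/2})$.
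- **Sign counting** [11], [12, Corollary 2.1]. Any $m$ real polynomials of degree at most $d\ge1$ in $D$ variables realize at most $(8edm)^D$ sign vectors in $\{-1,0,1\}^m$.

Averaging the network in the first result over $\mathscr G$, and taking $\varphi=\mathrm{id}$, gives
$$P_{\rm tr}(\varepsilon)\lesssim\varepsilon^{-n/2}.\tag{1}$$

## 3 Main Results

### 3.1 The Optimal Size of the Terminal Network

**Theorem 1.** Under Assumption 1, exactly one of the following cases occurs.

**(a)** $s_R\ge\max(2,k_R)$ for every region $R$. Then $P_{\rm tr}(\varepsilon)\asymp P_{\rm fix}(\varepsilon)\asymp1$.

**(b)** $r=n$, but some region has $s_R<\max(2,k_R)$. Then
$$P_{\rm tr}(\varepsilon)\asymp P_{\rm fix}(\varepsilon)\asymp\log(1/\varepsilon).$$

**(c)** $r<n$. Then
$$P_{\rm tr}(\varepsilon)\asymp\varepsilon^{-\min(n-r,\,n/2)},\qquad P_{\rm fix}(\varepsilon)\asymp\varepsilon^{-(n-r)}.$$

The threshold in (a) has a simple meaning. The flow cannot treat the $k_R$ inequivalent rearrangements of an input separately. It must therefore deliver $k_R$ target values at once, and it has $s_R$ fully informed coordinates in which to store them. One coordinate is never enough, because an invertible flow is then monotone in it.

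**Remark 1.** The theorem gives the dependence on $\varepsilon$ for fixed $n$, and we do not optimize the constants. The constructions in (b) and (c) use bit extraction, and hence high precision. The upper bounds pass to convergent time discretizations by [1, Section 3.2]. The lower bounds concern flows, and we make no claim about residual layers with large steps.

### 3.2 Other Terminal Families

Case (a) does not depend on the choice of ReLU. Call a terminal family $\{g_w:w\in W\subset\mathbb R^D\}$ *tame* if the map $(w,y)\mapsto g_w(y)$ is definable in an o-minimal expansion of the real field [15]. By Wilkie's theorem [16], this covers every fixed architecture built from ReLU, sigmoid, tanh, products and maxima, with unrestricted weights.

**Theorem 2.** There is a tame terminal family $\mathcal G$ for which $\mathcal H_{\rm ode}(\mathcal F,\mathcal G)$ has the UAP if and only if $\mathcal F$ is in case (a).

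Without tameness, the coordinates need not interact at all.

**Proposition 1.** Let $\mathscr G=\mathscr S$ and $\mathcal G=\{c\sin\|y\|_2:c\in\mathbb R\}$. Then $\mathcal H_{\rm ode}(\mathcal F,\mathcal G)$ has the UAP for every $\mathcal F$ satisfying Assumption 1.

The conclusion of [1, Theorem 3] lies at the other extreme, since it holds for every terminal function with a large enough range. The same data decide when this happens.

**Theorem 3.** The following are equivalent.

1. $\mathcal H_{\rm ode}(\mathcal F,\{g\})$ has the UAP for every invariant Lipschitz surjection $g:\mathbb R^n\to\mathbb R$.
2. Every region has $s_R=n$ and $k_R=1$, and $\mathscr G$ acts transitively on the regions.

**Remark 2.** The perturbation property of [1] forces $s_R=n$ and $k_R=1$. Otherwise, Lemmas 3 and 4 below give two points in different $\mathscr G$-orbits that share coordinate values, none of which can be separated. Transitivity on regions is transversal transitivity, taken along walls. Hence neither the symmetric well function nor the transitivity of $\mathscr G$ on $[n]$ is needed. The coordinatewise family in [1, Remark 3], given as a reason for the former, already violates the perturbation property.

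### 3.3 Applications

#### 3.3.1 Max Pooling and Order Statistics

Let $x_{(1)}\ge\dots\ge x_{(n)}$ be the ordered coordinates. For $J\subset[n]$, put
$$\mathcal F_J=\Big\{v\sigma\Big(ax+\sum_{j\in J}b_jx_{(j)}\mathbf 1+c\mathbf 1\Big):v,a,b_j,c\in\mathbb R\Big\}.$$
The max pooling family of [1] is $\mathcal F_{\{1\}}$.

**Corollary 1.** Let $\mathscr G=\mathscr S$. The family $\mathcal F_J$ is in case (a) if $|J|=n$, in case (b) if $|J|=n-1$, and otherwise in case (c) with $r=|J|+1$. For max pooling the orders are as follows.

| | $n=2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|
| $P_{\rm tr}$ | $\log(1/\varepsilon)$ | $\varepsilon^{-1}$ | $\varepsilon^{-n/2}$ |
| $P_{\rm fix}$ | $\log(1/\varepsilon)$ | $\varepsilon^{-1}$ | $\varepsilon^{-(n-2)}$ |

Thus every rate in Theorem 1 occurs. The question left in [1] also has a complete answer. Max pooling is universal with the Lipschitz terminal family of Proposition 1, and with no tame terminal family.

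#### 3.3.2 Layers with More Symmetry than the Target

Consider the sum pooling family $\{v\sigma(ax+b(\sum_ix_i)\mathbf 1+c\mathbf 1)\}$, used for targets that are invariant only under $\mathscr G$.

**Corollary 2.** This family is in case (a) if $n!/|\mathscr G|\le n$, and in case (b) otherwise.

Example 3 of [1] shows that sum pooling fails for the cyclic group on three coordinates when the terminal function is the sum. By Corollary 2, a different fixed terminal network repairs this, although the flow never moves a point between cross sections. For cyclic groups on $n\ge4$ coordinates no tame terminal family suffices, but the price is only logarithmic.

#### 3.3.3 Dilated and Thin Convolutions

Let $\mathscr G$ be the translation group of a periodic grid with $n$ sites. Consider the fields $v\sigma(w*x+c\mathbf 1)$, where $w$ ranges over the filters supported on a fixed set of offsets containing $0$.

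**Corollary 3.** If the offsets generate a subgroup of index $d\ge2$, then $P_{\rm tr}\asymp\varepsilon^{-n/2}$ and $P_{\rm fix}\asymp\varepsilon^{-(n-n/d)}$.

It is proved in [3] that kernels with a side of length one are not universal when followed by a pooling operator. For single-channel flows, Corollary 3 strengthens this considerably. Whatever the depth, the terminal network must be as large, up to a constant factor, as if the flow were absent.

## 4 Technical Details

### 4.1 Proof Outline

The main task is to find which equalities between coordinates survive every flow. We show that they come only from small receptive fields and from excess symmetry, and that one flow breaks all other equalities simultaneously. The vector fields are merely Lipschitz, so we use no Lie brackets.

For the upper bounds, a zoom writes into each coordinate a table of the target over the inputs which that coordinate cannot see. The terminal network then looks up the right entry. For the lower bounds, we count how many real numbers the flow can pass to the terminal network.

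Several ingredients are borrowed.

- Rounding, separating and then relabelling points is the scheme of [1, 4, 14].
- Bit extraction is due to [13], and its use with increments follows [10].
- Lemma 1 refines the perturbation lemma of [1] into an orbit theorem in the spirit of [17]. Its subspaces are the polydiagonals of [18].
- Step 2 of Lemma 3 is the standard analysis of invariant equivalence relations over a dense linear order.
- Counting parameters is a classical objection to superpositions; see [19] for a model-theoretic version on product sets.
- Irrational windings, as in Proposition 1, are used in [20].

### 4.2 Structure of the Attainable Set

Let $\Gamma$ be the group generated by the zooms and the flows of $\mathcal F$. It contains $\mathcal A_{\mathcal F}$ and consists of equivariant bi-Lipschitz maps. By Assumption 1, each of them is a locally uniform limit of maps in $\mathcal A_{\mathcal F}$.

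Write $(x,i)\equiv(y,j)$, and call the two coordinates *locked*, if $\varphi(x)_i=\varphi(y)_j$ for all $\varphi\in\Gamma$. Call $x$ and $y$ *twins* if there is $\pi\in\mathscr S$ with $\varphi(y)=\pi\varphi(x)$ for all $\varphi\in\Gamma$. Both are $\Gamma$-invariant equivalence relations, and each point has finitely many twins.

For a tuple $Y\in(\mathbb R^n)^m$, let $V(Y)\subset\mathbb R^{nm}$ be the subspace defined by all equalities between entries of $Y$. Its dimension is the number of distinct entries. We state five lemmas here and prove them in Section 4.6.

**Lemma 1 (Orbits are flat).** Every orbit of $\Gamma$ on $(\mathbb R^n)^m$ contains a tuple $Y$ such that the orbit is an open subset of $V(Y)$. In particular, equal entries of $Y$ are locked.

**Lemma 2 (Regions).** Each region $R$ lies in a single $\Gamma$-orbit, and $\varphi(\overline R)=\overline R$ for all $\varphi\in\Gamma$.

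**Lemma 3 (Receptive fields).** Let $Q\subset R$ be a cross section, $x\in Q$ and $A=A_R(i)$.

1. For $y\in Q$, we have $(x,i)\equiv(y,i)$ if and only if $x_A=y_A$.
2. If $(x,i)\equiv(y,l)$ with $y\in\mathbb R^n$, then every $x_j$ with $j\in A$ is a coordinate of $y$.

**Lemma 4 (Twins).** The twins of $x\in R$ are the points $\pi x$ with $\pi\in H_R$, and $\varphi(\pi x)=\pi\varphi(x)$ for these $\pi$ and all $\varphi\in\Gamma$. If $i\in S_R$ and $(x,i)\equiv(y,l)$, then $y$ is a twin of $x$.

For $x\in Q\subset R$, the *slice* through $x$ is the set of points of $Q$ that agree with $x$ outside $S_R$. By Lemma 3, the coordinates of any $\varphi\in\Gamma$ outside $S_R$ are constant on each slice.

**Lemma 5 (Point matching).** Suppose that $s_R\ge2$ for all $R$. Let $x^1,\dots,x^m,y^1,\dots,y^m\in\Omega$, no two of them twins. Suppose that each $y^a$ lies in the slice through $x^a$, or that $x^a$ and $y^a$ lie in a common region with $s_R=n$. Then some $\varphi\in\Gamma$ satisfies $\varphi(x^a)=y^a$ for all $a$.

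The next lemma reduces approximation to a finite problem. For $K=[a,b]^n$ and $M\ge1$, set
$$\Lambda=\{a+(b-a)l/M:0\le l<M\}^n,\qquad\Lambda^\circ=\Lambda\cap\Omega.$$

**Lemma 6 (Rounding).** Let $F,g$ be continuous and $\varphi\in\Gamma$. Suppose that $|g\circ\varphi-F|$ is at most $\eta$ on $\Lambda^\circ$ and at most $\beta$ on $\Lambda$. Then, with $\omega_F$ the modulus of continuity on $K$,
$$\inf_{\psi\in\mathcal A_{\mathcal F}}\|F-g\circ\psi\|_{L^p(K)}\le\operatorname{vol}(K)^{1/p}\Big(\eta+\omega_F\big(\tfrac{b-a}M\big)+\beta\big(\tfrac{n^2}M\big)^{1/p}\Big).$$

*Proof.* Let $q^\otimes$ round each coordinate down to the grid. On $K$ it is a bounded, almost everywhere limit of zooms. Hence $g\circ\varphi\circ q^\otimes$ lies in the $L^p(K)$ closure of the functions $g\circ\psi$. The cells of the points of $\Lambda\setminus\Lambda^\circ$ fill at most a fraction $n^2/M$ of $K$, which gives the estimate. ∎

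### 4.3 Upper Bounds in Theorem 1

#### 4.3.1 Case (a)

**Step 1: coordinates on slices.** Call two cross sections equivalent if their points are twins. Choose one representative $Q\subset R$ from each class, and write $H_R=\bigsqcup_{j=1}^{k_R}\mathscr G\pi_j$. By Lemma 4, every cross section is uniquely of the form $\gamma\pi_jQ$, with $Q$ a representative and $\gamma\in\mathscr G$.

For each representative choose an index $b$, outside $S_R$ if possible. For $y\in Q$ and $i\in S_R\setminus\{b\}$, let $\lambda_i(y)$ be the distance from $y_i$ to the next coordinate of $y$ in the direction of $y_b$. If $b\in S_R$, put $\lambda_b(y)=y_b$. These functions are linear on $Q$, and we extend them linearly.

Suppose that all gaps between coordinates of $x\in Q$ are at least $5n$. For every $t\in[2,4]^{S_R}$, the slice through $x$ then contains a point $y$ with $\lambda(y)=t$ and all gaps at least $2$. To find it, place the coordinates in $S_R$ one after another, moving outwards from $y_b$. The gap left before any fixed coordinate is at least $5n-4(n-1)\ge2$.

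**Step 2: the network.** Choose distinct indices $i_1,\dots,i_{k_R}\in S_R$. For $Q'=\gamma\pi_jQ$, put
$$h_{Q'}(z)=\lambda_{i_j}\big((\gamma\pi_j)^{-1}z\big)-3.$$
Let $\chi_{Q'}(z)$ be the minimum of those differences $z_l-z_{l'}$ that are positive on $Q'$, clipped to $[0,1]$. It vanishes outside $Q'$. Define
$$g=\sum_{Q'}\max\big(-\chi_{Q'},\min(\chi_{Q'},h_{Q'})\big).$$
This is an invariant ReLU network of size $O(1)$ with $|g|\le1$. At the points $y$ of Step 1 we have $g(\gamma\pi_jy)=t_{i_j}-3$.

**Step 3: the flow.** Let $F$ be continuous and invariant, with $|F|\le1$ on $K$, and let $\eta>0$. Choose $\rho>0$ so that the points of $\rho\Lambda^\circ$ have gaps at least $5n$. For each $x\in\Lambda^\circ$ in a representative cross section, Step 1 gives a point $y(x)$ in the slice through $\rho x$ such that
$$|g(\pi_jy(x))-F(\pi_jx)|\le\eta\qquad(1\le j\le k_R).$$
There are infinitely many choices, so we can make all the points $\rho x$ and $y(x)$ distinct. Distinct points in representative cross sections are not twins.

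Since dilation is a zoom, Lemma 5 gives $\varphi\in\Gamma$ with $\varphi(x)=y(x)$ for all these $x$. By Lemma 4, $\varphi(\gamma\pi_jx)=\gamma\pi_jy(x)$. Hence $|g\circ\varphi-F|\le\eta$ on all of $\Lambda^\circ$. Lemma 6 with $\beta=2$ shows that this one $g$ achieves arbitrary accuracy. ∎

#### 4.3.2 Cases (b) and (c)

We show that every $\mathcal F$ satisfies
$$P_{\rm fix}(\varepsilon)\lesssim\varepsilon^{-(n-r)}+\log(1/\varepsilon).\tag{2}$$
Together with (1), this gives the remaining upper bounds. Let $N$ be the least power of two with $(3+2n^2)/N<\varepsilon$. Take $K=[0,1]^n$, $M=N^{\lceil p\rceil}$ and $F\in\mathcal L$.

**Step 1: tables.** For each cross section $Q\subset R$, choose an index $i_Q$ and a set $A_Q\subset A_R(i_Q)$ of size $r$. List the grid $\{0,1/N,\dots,1-1/N\}^{n-r}$ as $\xi_1,\dots,\xi_T$, with consecutive points at distance $1/N$. Here $T=N^{n-r}$.

For $x\in Q\cap\Lambda^\circ$, let $m_t=\lfloor NF(x_{A_Q},\xi_t)\rfloor$, where $\xi_t$ fills the coordinates outside $A_Q$. Then $|m_t|\le N$ and $|m_{t+1}-m_t|\le1$. The *$Q$-table* of $x$ lists $m_1+N$ in binary, followed by the numbers $m_{t+1}-m_t+1$ in two bits each. It has a fixed length $O(T+\log N)$ and depends only on $x_{A_Q}$.

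**Step 2: the flow.** Apply Lemma 1 to the tuple of all points of $\Lambda^\circ$. We get $\varphi_0\in\Gamma$ such that, on $\Lambda^\circ$, the equality $\varphi_0(x)_i=\varphi_0(y)_j$ implies $(x,i)\equiv(y,j)$. Let $c_1<c_2<\cdots$ be the distinct numbers $\varphi_0(x)_i$. There are at most $nM^n$ of them. Assign to $c_l$ a binary word with the following fields, each of fixed length.

1. The index $l$.
2. The integer $Mx_i$, for any $(x,i)$ with $\varphi_0(x)_i=c_l$. This is well defined because locked coordinates are equal.
3. For each $Q$, the $Q$-table of any $x\in Q\cap\Lambda^\circ$ with $\varphi_0(x)_{i_Q}=c_l$. This is well defined by Lemma 3. If there is no such $x$, use the table of the zero function.

The words have a common length $L=O(T+\log N)$. Read as integers, they increase with $l$, because of the first field. So some zoom $u^\otimes$ sends each $c_l$ to its word. Put $\varphi=u^\otimes\circ\varphi_0$.

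**Step 3: the network.** The leading bit of an integer $y\in[0,2^L)$ is
$$\sigma(y-2^{L-1}+1)-\sigma(y-2^{L-1}).$$
Removing this bit and repeating, a network of size $O(L)$ extracts all bits of all coordinates of $\varphi(x)$, for $x\in\Lambda^\circ$.

From the second fields it recovers $x$, and also the point $\bar x$ obtained by rounding $x$ down to multiples of $1/N$. From the $Q$-table stored in coordinate $i_Q$ it computes the running sums $v_{Q,t}=1+m_t/N\in[0,2]$. Each sum after the first costs $O(1)$. It also computes
$$e_{Q,t}=\sum_{(j,l)}\sigma\big(1-M(x_j-x_l)\big)+N\big\|\bar x_{[n]\setminus A_Q}-\xi_t\big\|_1,$$
where $(j,l)$ runs over the pairs with $z_j>z_l$ for $z\in Q$.

The number $e_{Q,t}$ is a nonnegative integer. It vanishes exactly when $x\in Q$ and $\xi_t=\bar x_{[n]\setminus A_Q}$. For this $Q$, the stored table is that of $x$. Therefore
$$g_0=-1+\sum_{Q,t}\sigma(v_{Q,t}-2e_{Q,t})$$
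satisfies $|g_0\circ\varphi-F|\le2/N$ on $\Lambda^\circ$.

Clip $g_0$ to $[-1,1]$ and average over $\mathscr G$. The estimate survives, because $\varphi$ is equivariant and $F$ is invariant. The resulting network has size $O(T+\log N)$ and does not depend on $F$. By Lemma 6, the infimum of the error is at most $(3+2n^2)/N<\varepsilon$. This proves (2). ∎

### 4.4 Lower Bounds in Theorem 1

It suffices to treat $p=1$. Put $\ell=1/(3n)$. Each cross section contains a closed cube $C\subset[0,1]^n$ of side $\ell$ whose coordinate intervals are at least $2\ell$ apart. The $n!$ permuted copies of $C$ are then also at least $2\ell$ apart.

Suppose an invariant function on the union of these copies is 1-Lipschitz on each copy and bounded by $\ell$. Then it is 1-Lipschitz on the union. Its McShane extension is invariant, and after clipping it belongs to $\mathcal L$. We therefore specify targets only on some $\mathscr G$-inequivalent copies. They are extended by invariance and set to zero on the remaining copies.

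#### 4.4.1 Case (c)

Choose $R$ with $|A_R(i)|\le r$ for all $i$, and take $C\subset R$. Let $P$ be $P_{\rm tr}(\varepsilon)$ or $P_{\rm fix}(\varepsilon)$.

**Step 1: many sign vectors are needed.** Put $N=\lfloor\ell^{n+1}/(2^{n+5}\varepsilon)\rfloor$ and $h=\ell/N$. Divide $C$ into cubes of side $h$, with centres $z_\nu$ for $\nu\in[N]^n$. For $\tau\in\{\pm1\}^{[N]^n}$, define on $C$
$$F_\tau(x)=\sum_\nu\tau_\nu\,\sigma(h/2-|x-z_\nu|).$$
Let $g\circ\varphi$ be an $\varepsilon$-approximation of $F_\tau$ with $g\in\mathcal N_P$.

We claim that, for some $\theta$ with $|\theta|\le h/4$, the sign of $g(\varphi(z_\nu+\theta))$ equals $\tau_\nu$ for at least three quarters of the indices $\nu$. Indeed, $|F_\tau(z_\nu+\theta)|\ge h/4$. If the claim failed, integration over $\theta$ would give an error of at least
$$\Big(\frac h2\Big)^n\frac{N^n}4\cdot\frac h4=\frac{\ell^{n+1}}{2^{n+4}N}\ge2\varepsilon.$$
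By Hoeffding's inequality, a given sign vector agrees this well with at most a fraction $e^{-N^n/8}$ of all $\tau$. So at least $e^{N^n/8}$ different sign vectors occur.

**Step 2: few sign vectors are available.** By Lemma 3, the number $\varphi(z_\nu+\theta)_i$ depends on $\nu$ only through $\nu_{A_R(i)}$. For any $\varphi$ and $\theta$, the $N^n$ inputs of $g$ are thus assembled, in a fixed pattern, from at most $nN^r$ real numbers. Regard these numbers as free variables.

Fix the graph of the network, which has at most $P$ non-input nodes. Choose a grid point, a node, and an on/off state for each earlier neuron. The input to that node is then a polynomial of degree at most $P+1$ in the free variables and the weights. There are at most $N^n2^P$ such polynomials, and their signs determine the signs of all outputs.

For a fixed $g$, sign counting with $D\le nN^r$ gives
$$N^n\lesssim N^r(P+\log N).$$
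For a trainable $g$ we have $D\le nN^r+P$, and there are at most $2^{O(P^2)}$ graphs. Hence
$$N^n\lesssim(N^r+P)(P+\log N).$$
Since $r<n$, either inequality forces $P\ge\log N$ for large $N$. The first then gives $P\gtrsim N^{n-r}$, and the second gives $P\gtrsim\min(N^{n-r},N^{n/2})$. ∎

#### 4.4.2 Case (b)

Let $P=P_{\rm tr}(\varepsilon)$, and take $C$ in a region with $1\le s_R<\max(2,k_R)$.

**One informed coordinate.** Suppose that $S_R=\{i\}$. On a segment across $C$ in direction $e_i$, all coordinates of $\varphi$ except the $i$th are constant. The $i$th is monotone, because $\varphi$ is continuous and injective.

On any line, $g\in\mathcal N_P$ has at most $2^P$ affine pieces, since each neuron at most doubles their number. The segment therefore splits into at most $2^{P+1}$ intervals, on each of which $g\circ\varphi$ is nonnegative or nonpositive throughout.

Put $N=2^{P+3}$. On $C$, let $F$ depend only on $x_i$ and consist of $N$ triangular humps of width $\ell/N$, slope $\pm1$ and alternating sign. Group the humps into $N/2$ consecutive pairs. On each segment, at least $N/4$ pairs lie within a single interval. Each such pair contributes an error of at least $\ell^2/(4N^2)$. Integrating over the segments gives $\varepsilon\ge\ell^{n+1}/(16N)$, so $P\gtrsim\log(1/\varepsilon)$.

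**Too many twins.** Suppose that $s=s_R<k_R$. Choose $\pi_0,\dots,\pi_s\in H_R$ in distinct cosets. For $x\in C$, let $z\in[-\ell/2,\ell/2]^s$ be the vector $x_{S_R}$, measured from the centre of $C$. Prescribe
$$F(\pi_0x)=z_1^2,\qquad F(\pi_jx)=z_j\quad(1\le j\le s).$$
If $g\circ\varphi$ is an $\varepsilon$-approximation, then on at least half of $C$ we have
$$\sum_{j=0}^s|F(\pi_jx)-g(\varphi(\pi_jx))|\le\delta:=2\varepsilon/\ell^n.\tag{3}$$

Fix a slice. Its image under $\varphi$ lies in an affine plane of dimension $s$. By Lemma 4, $g(\varphi(\pi_jx))=g(\pi_j\varphi(x))$. At each point, the map $y\mapsto(g(\pi_jy))_{j=0}^s$ agrees with one of at most $2^{(s+1)P}$ affine maps. It therefore sends this plane into a union of that many hyperplanes of $\mathbb R^{s+1}$.

Consequently, every point of the slice satisfying (3) obeys one of $2^{(s+1)P}$ inequalities of the form
$$\Big|\alpha_0z_1^2+\sum_{j=1}^s\alpha_jz_j+c\Big|\le\delta,\qquad\max_{0\le j\le s}|\alpha_j|=1.$$
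If $|\alpha_0|=1$, the expression is quadratic in $z_1$ with leading coefficient $\pm1$. Otherwise some partial derivative has absolute value at least $1-\ell\ge1/2$ throughout. In either case, for $\delta\le1$, the solutions have measure at most $4\sqrt\delta\,\ell^{s-1}$.

Integrating over the slices gives
$$\ell^n/2\le2^{(s+1)P}\cdot4\sqrt\delta\,\ell^{n-1}.$$
Again $P\gtrsim\log(1/\varepsilon)$. This completes the proof of Theorem 1. ∎

### 4.5 Results on Other Terminal Families

*Proof of Theorem 2.* In case (a), Section 4.3.1 shows that the tame family $\{cg:c\in\mathbb R\}$ gives the UAP.

Conversely, let $\{g_w\}$ be tame, with $D$ parameters, and suppose it gives the UAP. We use two facts from [15, Chapters 3 and 4]. A definable image of a subset of $\mathbb R^d$ is nowhere dense in $\mathbb R^{d'}$ when $d<d'$. The number of connected components is uniformly bounded in a definable family of sets.

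Take $C\subset R$ as in Section 4.4, a finite set $X$ in its interior, and coset representatives $\pi_1=\mathrm{id},\dots,\pi_{k_R}$ of $H_R$. Then the vectors
$$\big(g_w(\varphi(\pi_j(x+\theta)))\big)_{x\in X,\ j\le k_R},\qquad w\in W,\ \varphi\in\Gamma,\ X+\theta\subset C,\tag{4}$$
are dense. To see this, choose a continuous invariant target with prescribed constant values near the points $\pi_jx$. Some sequence of approximations converges almost everywhere. For almost every small $\theta$, it converges at all the points in (4).

We now exclude each way in which (a) could fail.

- Suppose $s_R=0$, and let $X$ be a product grid with $N^n$ points. As in Section 4.4.1, the entries of (4) with $j=1$ are the values of one definable map of at most $D+nN^{n-1}$ variables. For large $N$ they are not dense.
- Suppose $1\le s_R<k_R$, and let $X$ consist of $T$ points in one slice. By Lemmas 3 and 4, the $k_RT$ entries are the values of one definable map of at most $D+n+s_RT$ variables. For large $T$ they are not dense.
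- Suppose $s_R=1$, and let $X$ again consist of $T$ points in one slice. The images of $X+\theta$ lie in order on a line. The number of sign changes of $g_w$ on a line is uniformly bounded. For large $T$, the alternating vector cannot be approached. ∎

*Proof of Proposition 1.* Let $0<a_1<\dots<a_M$ and $t>0$. Choose a zoom that sends the $l$th level of the grid $\Lambda$ to $t\sqrt{a_l}$. A point of $\Lambda^\circ$ whose levels form the set $J$ is sent to a point of Euclidean norm $t\rho_J$, where
$$\rho_J=\Big(\sum_{l\in J}a_l\Big)^{1/2}.$$

The analytic functions $\rho_J(a)$, with $|J|=n$, are linearly independent. Indeed, the operator $\prod_{l\in J}\partial/\partial a_l$ annihilates all of them except $\rho_J$. Hence their values are rationally independent for almost every $a$.

For such an $a$, Kronecker's theorem shows that the vectors $(c\sin t\rho_J)_J$, $t>0$, are dense in the cube with sides $[-c,c]$. An invariant target $F$ depends on $\Lambda^\circ$ only through $J$. Take $c\ge\max_K|F|$ and apply Lemma 6 with $\beta=2c$. ∎

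*Proof of Theorem 3.* Assume 2. Fix $F$, $g$, a cube $K$ and $\eta>0$. By compactness, there is $L$ such that the set
$$\{y\in(-L,L)^n:|g(y)-F(x)|<\eta\}$$
is nonempty for every $x\in K$. This set is open and invariant, so it meets every region.

In $\Omega$, twins are just points in the same $\mathscr G$-orbit. By Lemma 5, we can send one point $x$ from each orbit in $\Lambda^\circ$ into its set. The other points follow by equivariance. Next apply a zoom that fixes $[-L,L]$ and brings the whole image of $\Lambda$ into $[-L-1,L+1]^n$. Lemma 6 now applies with $\beta$ independent of $M$, and 1 follows.

Conversely, each failure of 2 produces a terminal function for which the UAP fails.

- Suppose $j\notin A_R(i)$. Take $g(y)=\sigma(\min_ly_l)-\sigma(-\max_ly_l)$. Whenever $g(y)\ne0$, it has the sign of $y_i$. So $g\circ\varphi$ cannot take both signs on a segment of $C\subset R$ in direction $e_j$. It cannot approximate the function $x_j$ minus its mean over $C$.
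- Suppose $\pi\in H_R\setminus\mathscr G$. Take $g(y)=\sum_ly_l$. Then $g(\varphi(\pi x))=g(\varphi(x))$ on $R$, while a target can take different constant values on $C$ and $\pi C$.
- Suppose some region is not a $\mathscr G$-translate of $R$. Let $d(y)=\operatorname{dist}(y,\mathscr G\overline R)$, and let $g(y)$ be $\sum_ly_l$ clipped to $[-d(y),d(y)]$. The function $d$ is not identically zero, is positively homogeneous, and is unchanged by translation along $\mathbf 1$. So $g$ is surjective. By Lemma 2, every $g\circ\varphi$ vanishes on $R$. ∎

### 4.6 Proofs of the Structural Lemmas

Call $\psi\in\Gamma$ *small* if $\operatorname{Lip}(\psi-\mathrm{id})<1/2$. Every element of $\Gamma$ is a product of small ones. For a flow, subdivide the time interval. For a zoom, subdivide the path $u_t=(1-t)\,\mathrm{id}+tu$, noting that
$$u_{t+\delta}\circ u_t^{-1}-\mathrm{id}=\delta\,(u-\mathrm{id})\circ u_t^{-1}.$$
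The same paths show that all orbits are path connected.

#### 4.6.1 Proof of Lemma 1: Orbits Are Flat

Choose $Y$ in the orbit with the largest number $d$ of distinct entries, and put $V=V(Y)$. Zooms carry $Y$ to all nearby points of $V$. It therefore suffices to prove the following claim and iterate it: if a subset $U$ of the orbit is open in $V$, and $\psi$ is small, then $\psi(U)$ is an open subset of $V$.

The set $\psi(U)$ is covered by the finitely many subspaces $V'=V(Z)$ of dimension at most $d$. The sets $U\cap\psi^{-1}(V')$ are closed in $U$ and cover it. Hence the union of their interiors is dense in $U$.

Let $Z_0$ be an interior point of one of these sets. Let $v\in V$ be the indicator vector of a class of equal entries of $Y$. For small $h>0$, the vector
$$h^{-1}\big(\psi(Z_0+hv)-\psi(Z_0)\big)$$
lies in $V'$ and is at distance less than $1/2$ from $v$. The entries of $v$ are $0$ or $1$, so $v$ satisfies all the equalities that define $V'$. These indicator vectors span $V$. Thus $V\subset V'$, and comparing dimensions gives $V=V'$.

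By continuity, $\psi(U)\subset V$. This set is open in $V$ by invariance of domain. ∎

#### 4.6.2 Proof of Lemma 2: Regions

Zooms act transitively on each cross section. Through a suitable point of a permeable wall there is a trajectory that meets both adjacent cross sections. So $R$ lies in one orbit.

Let $U_R$ be the open set formed by $R$ and its permeable walls. Let $\Delta$ be the set of points with at most $n-2$ distinct coordinates. Fix $f\in\mathcal F$. The points whose trajectories meet $\Delta$ form a locally Lipschitz image of $\mathbb R\times\Delta$, and hence a null set.

Take $x\in R$ outside this null set, and consider the times at which its trajectory lies in a given impermeable wall. This set of times is open, by uniqueness of solutions, because $f$ is tangent to the wall. It is closed, because the relative boundary of the wall lies in $\Delta$. It does not contain $0$, so it is empty.

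The complement of $\Delta$ and of the impermeable walls is the disjoint union of the open sets $U_{R'}$. We conclude that
$$\text{for almost every }x\in R,\qquad\phi^f_t(x)\in U_R\ \text{ for all }t.\tag{5}$$
By continuity, flows preserve $\overline R$. So do zooms, and hence so does the group $\Gamma$. ∎

#### 4.6.3 Proof of Lemma 3: Receptive Fields

**Step 1: $\varphi_A$ depends only on $x_A$.** Call $x\in R$ *good* for $\varphi$ if $\varphi(y)_A=\varphi(x)_A$ for all $y$ near $x$ with $y_A=x_A$. Every point is good for a zoom.

No edge enters $A$ from outside. So on every ball contained in $U_R$, the field $f_A$ is a Lipschitz function of the coordinates in $A$ alone. By Grönwall's inequality, every point in (5) is good for $\phi^f_t$.

Maps in $\Gamma$ preserve null sets and $\overline R$. By induction on the number of factors, almost every point of $R$ is good for any given $\varphi\in\Gamma$. Thus $\partial_j\varphi_A=0$ almost everywhere on $Q$ for $j\notin A$. Since $\varphi$ is Lipschitz and $Q$ is convex, $\varphi_A$ depends only on $x_A$ in $Q$.

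**Step 2: locking is equality on a set of coordinates.** Call $j$ *free* if $(x,i)\equiv(x',i)$ whenever $x,x'\in Q$ differ only in coordinate $j$. Let $I_Q$ be the set of indices that are not free. Then $i\in I_Q\subset A$.

Two points of $Q$ that agree on $I_Q$ can be joined inside $Q$ by changes of one free coordinate at a time. Their $i$th coordinates are therefore locked. We claim also that
$$x\in Q,\quad(x,i)\equiv(y,l),\quad j\in I_Q\quad\Longrightarrow\quad x_j\text{ is a coordinate of }y.\tag{6}$$

Suppose not. Then some zoom fixes $y$, fixes the other coordinates of $x$, and moves $x_j$ slightly. It produces a point $x'\ne x$ with $(x',i)\equiv(y,l)\equiv(x,i)$. Every pair of distinct points of $Q$ that differ only in coordinate $j$ is the image of $\{x,x'\}$ under a zoom. So $j$ is free, a contradiction.

Now let $x,y\in Q$ with $(x,i)\equiv(y,i)$. Perturb the free coordinates of $y$ so that they avoid all coordinates of $x$. By (6), the vectors $x_{I_Q}$ and $y_{I_Q}$ have the same set of entries. They are ordered alike, so they are equal. Thus, for $x,y\in Q$,
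$$(x,i)\equiv(y,i)\iff x_{I_Q}=y_{I_Q}.\tag{7}$$

**Step 3: $I_Q=A$.** Let $Q$ and $Q'$ share a permeable wall. There are a small flow map $\psi$ and a point $x\in Q$ with $\psi(x)\in Q'$. Suppose $j\notin I_Q$. For small $h>0$, the points $\psi(x)$ and $\psi(x+he_j)$ lie in $Q'$ and have locked $i$th coordinates. Their $j$th coordinates differ, because $\psi$ is small. By (7), $j\notin I_{Q'}$. By symmetry, all cross sections of $R$ have the same set $I=I_Q$.

Let $x,y$ lie in one cross section of $R$, with $x_I=y_I$. For small $t$, (7) gives $\phi^f_t(x)_I=\phi^f_t(y)_I$. Differentiating gives $f(x)_I=f(y)_I$. So no edge enters $I$ from outside. Since $i\in I$, we get $A\subset I$, and hence $I=A$. The lemma now follows from (6) and (7). ∎

#### 4.6.4 Proof of Lemma 4: Twins

Let $\pi\in H_R$. The identity $f(\pi x)=\pi f(x)$ extends to the invariant set $\overline R$, so $\pi$ sends trajectories in $\overline R$ to trajectories. Also, $\pi$ commutes with zooms. Hence $\varphi(\pi x)=\pi\varphi(x)$ on $\overline R$ for all $\varphi\in\Gamma$.

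Conversely, suppose this identity holds at one point $x\in R$, for all $\varphi$. Then it holds on the whole orbit of $x$, which contains $R$. Differentiating along flows gives $\pi\in H_R$.

Finally, let $i\in S_R$ and $(x,i)\equiv(y,l)$. Choose $Y=(x',y')$ in the orbit of $(x,y)$ as in Lemma 1. Since $(x,y)\in V(Y)$ and $x\in\Omega$, we have $x'\in\Omega$. Hence $x'\in R$ by Lemma 2.

By Lemma 3, all $n$ distinct coordinates of $x'$ occur in $y'$. Thus $y'=\pi x'$ for some $\pi$, and $V(Y)=\{(z,\pi z):z\in\mathbb R^n\}$. The orbit of $(x,y)$ lies in this subspace, so $x$ and $y$ are twins. ∎

#### 4.6.5 Proof of Lemma 5: Point Matching

We move the points one at a time. Let $x^a\in R$ be the point to be moved, and let $X$ be the set of current positions of the other points.

If $s_R<n$, let $E$ be the slice through $x^a$. If $s_R=n$, let $E$ be the orbit of $x^a$, which is open by Lemma 1. In both cases $E$ is a connected open subset of an affine space of dimension at least two. Remove from it the finitely many twins of points of $X$. The remaining set $E'$ is connected and contains $x^a$ and $y^a$.

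It suffices to show that each $z\in E'$ can be sent to every nearby $z'\in E'$ by an element of $\Gamma$ that fixes $X$ pointwise. By Lemma 1, choose $\psi\in\Gamma$ such that all equal entries of $(\psi(z),\psi(X))$ are locked. The orbit of $z$ meets $R$, so $\psi(z)\in\Omega$, and then $\psi(z)\in R$. By Lemma 4, no coordinate $\psi(z)_i$ with $i\in S_R$ occurs in $\psi(X)$.

For $z'\in E'$ near $z$, the point $\psi(z')$ is near $\psi(z)$ and agrees with it outside $S_R$. So some zoom $u^\otimes$ fixes $\psi(X)$ pointwise and sends $\psi(z)$ to $\psi(z')$. The map $\psi^{-1}\circ u^\otimes\circ\psi$ has the required property. ∎

### 4.7 Verification of the Architectures

All families in Section 3.3 contain the fields $v\sigma(ax+c\mathbf 1)$, so Assumption 1 holds. On any bounded set, a large bias makes the activation linear. Hence, on each cross section, $j\to i$ is an edge exactly when $x_j$ can occur in the $i$th argument of $\sigma$.

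*Proof of Corollary 1.* An $\mathscr S$-equivariant field has $f_i=f_j$ wherever $x_i=x_j$. So each region is a single cross section, and $k_R=1$. The set $A_R(i)$ consists of $i$ and the indices whose ranks lie in $J$. Thus $r=\min(|J|+1,n)$. Moreover, $s_R=1$ if $|J|=n-1$, and $s_R=n$ if $|J|=n$. ∎

*Proof of Corollary 2.* All edges are present and $H_R=\mathscr S$. Hence $s_R=n$ and $k_R=n!/|\mathscr G|$. ∎

*Proof of Corollary 3.* In every region, $A_R(i)$ is the coset through $i$ of the subgroup generated by the offsets. Hence $r=n/d\le n/2$. ∎
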